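\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\TTT}{\mathcal T}
\newcommand{\bG}{\overline G}

\title{The Error of QPLEX under Feedback: Sharp Bounds via Relative Entropy and Failure via Decoy Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A QPLEX Decision Process (QDP) optimizes over policies in a nonlinear Markov approximation of a queue. We ask how large a policy can make the approximation error. For every count-based policy, the total variation error of QPLEX at any given time is at most $2\Lambda\,\KL{g}{\gamma}$, where $\Lambda$ is the expected number of service starts, $g$ is the service distribution, and $\gamma$ is any geometric distribution. Up to a constant, this is the square of the standard bound for the memoryless approximation, and both orders are attained. A second bound does not involve the number of servers, and shows that the error can grow with system size only when service starts are overdispersed. Both bounds extend to a version of QPLEX built on any phase-type fit of $g$. Finally, the optimizer can be drawn to the worst case. For every non-geometric $g$, there are chance-constrained pricing problems in which every QDP-optimal policy has violation probability at most $\alpha$ according to QPLEX and arbitrarily close to one in the real queue.
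\end{abstract}

\section{Introduction}

This paper studies the accuracy of QPLEX \cite{qplexbook} for a queue that is controlled by feedback. QPLEX approximates the transient distribution of a multiserver queue by treating the remaining service durations as independent given the number of customers. Dieker, Hackman, Wang, and Yan \cite{qdp} add prices and rewards to this approximation to obtain a \emph{QPLEX Decision Process} (QDP), and they optimize it subject to service-level chance constraints. In their experiments, the resulting policy nearly meets the constraints in the real queue, whereas a policy based on memoryless service violates them badly.

Optimization asks more of an approximation than evaluation does. The policy determines which histories lead to the same number of customers, and therefore which information QPLEX discards. An optimizer is free to select a policy for which this loss is profitable. We therefore ask how wrong a policy can make QPLEX, and whether an optimal policy would do so.

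Our first answer is that \emph{QPLEX squares the worst-case error of the memoryless approximation}. The underlying inequality holds for all arrival rates, buffer sizes, and count-based policies. Its consequences are easiest to read when the horizon is fixed and the hazard rates of the service distribution stay away from $0$ and $1$ and vary by $\delta$. With $n\ge2$ servers, the worst-case total variation errors then have the following exact orders.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c}
\textbf{approximation} & \textbf{worst case over} & \textbf{error}\\
\hline
best memoryless model & all policies & $\min(1,\sqrt n\,\delta)$\\
QPLEX & all policies & $\min(1,n\delta^2)$\\
QPLEX & all $n$ and all policies with dispersion at most $\kappa$ & $\min(1,\kappa\delta^2)$
\end{tabular}
\end{center}

Here $\kappa\ge2$, and dispersion is the variance-to-mean ratio of the number of service starts in a period. It stays bounded as $n\to\infty$ for a natural class of regular policies, even in overload. The geometric distribution plays no special role in the upper bounds. Adding QPLEX labels to any phase-type model squares the standard error bound for that model, which gives a hierarchy of deterministic schemes with guarantees for general service distributions.

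Our second answer is that the optimizer can exploit the error. A policy may follow, with small probability, a \emph{decoy} sequence of prices that leads to the usual number of customers but to more imminent departures. QPLEX averages the two histories and credits every sample path with a share of these departures. For every non-geometric service distribution, we construct instances in which this device leads every optimal policy to violate a chance constraint with probability close to one.

\subsection{Literature Review}

\paragraph{Reduced-state approximations of queues.}
The QPLEX calculus, its justification, and cases in which it is exact are developed in \cite{qplexbook}. Brandwajn and Begin \cite{bb} use a related reduced state description for the equilibrium of multiserver queues. The evidence for accuracy in \cite{qdp,bb} is numerical. Rigorous error bounds are available for diffusion approximations, for instance in steady state in the Halfin--Whitt regime \cite{bd}, and count-based pricing has been analyzed in steady state for loss systems \cite{bmz}. Our bounds are transient, nonasymptotic, and uniform over policies. We know of no earlier bound on the error of the QPLEX distributions outside the exact cases.

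\paragraph{Repeated projection onto product distributions.}
Alternating an exact transition with a projection is also the basis of the filter of Boyen and Koller \cite{bk}. Their analysis controls the accumulation of one-step projection errors, whose size is an input to the bound. We use the same decomposition into one-step errors. The new element is that these errors are bounded by the decrements of a single relative entropy, which is replenished only when a customer starts service.

\paragraph{Mixtures of product distributions.}
Suppose that $U_1,\ldots,U_r$ are independent given $W$. Standard information inequalities (see \cite{austin} for background) bound the total variation distance from their joint law to the product of its marginals by $(\frac12\sum_i I(W;U_i))^{1/2}$. Lemma~\ref{lem:mixture} removes the square root. Han and Niles-Weed \cite{hnw} establish a second-order effect of this kind for permutation mixtures, also through an orthogonal expansion whose linear term vanishes. Our dispersion bound uses their theorem together with a strong data processing inequality of Ordentlich and Polyanskiy \cite{op}.

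\subsection{Notation and Terminology}

For pmfs $\nu$ and $\nu'$ on a countable set, we write
\[
\TV(\nu,\nu')=\tfrac12\sum|\nu-\nu'|,\qquad
\KL{\nu}{\nu'}=\sum\nu\log\frac{\nu}{\nu'},\qquad
\BC(\nu,\nu')=\sum\sqrt{\nu\nu'}.
\]
Jensen's inequality gives $\BC\ge e^{-\mathrm{KL}/2}$, so that
\begin{equation}\label{eq:bckl}
1-\BC\le \tfrac12\mathrm{KL}\qquad\text{and}\qquad 1-\BC^2\le \mathrm{KL}.
\end{equation}
A \emph{geometric} pmf has the form $\gamma(\ell)=p(1-p)^{\ell-1}$ for $\ell\ge1$, with $0<p\le1$. The symbol $\asymp$ denotes equality up to positive constant factors.

\subsection{Organization}

Section~\ref{sec:model} defines the queue and its QPLEX model. Section~\ref{sec:bounds} states the error bounds and their sharpness, and Section~\ref{sec:phases} extends them to phase-type fits. Section~\ref{sec:example} presents the chance-constrained example. The proofs are in the appendix.

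\section{The Queue and Its QPLEX Model}\label{sec:model}

\subsection{Definition}

We work with the station of \cite[Section~4]{qdp}. It has $n$ servers and $b$ buffer places, and it starts empty. Service durations are i.i.d.\ with pmf $g$ on the positive integers, whose support need not be bounded. At time $t$ there are $Z_t$ customers, of which $X_t=\min(Z_t,n)$ are in service. The \emph{label} of a customer in service is its remaining service duration. A \emph{policy} $\theta$ specifies a pmf $\theta^{(t)}_z$ on a finite set of prices for each time $t<T$ and count $z$.

In period $t$, a price $A_t$ is drawn from $\theta^{(t)}_{Z_t}$ and a Poisson number $Y_t$ of customers arrives, with mean $\lambda^{(t)}_{A_t}$. The $D_t$ customers with label $1$ leave and the other labels decrease by one. Then
\[
Z_{t+1}=\min(Z_t-D_t+Y_t,\,n+b),
\]
and $N_{t+1}=X_{t+1}-(X_t-D_t)$ customers start service with independent labels drawn from $g$. A \emph{configuration} consists of the count and the multiset of labels. Configurations form a Markov chain, with transition kernels $\TTT_t$ and marginal laws $P_t$.

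Given a law $P$ on configurations, let $\xi_z$ be the pmf of a uniformly chosen label given that the count is $z$. Let $\Pi P$ be the law that has the same count distribution as $P$ and whose labels are i.i.d.\ with pmf $\xi_z$ given the count $z$. The QPLEX iterates are
\begin{equation}\label{eq:qplex}
Q_0=P_0,\qquad Q_{t+1}=\Pi(Q_t\TTT_t).
\end{equation}
This is the forward scheme of \cite[Section~4.2]{qdp}. Indeed, i.i.d.\ labels with pmf $\xi$ produce $\bin(X_t,\xi(1))$ departures, the surviving labels have pmf $\xi(\cdot+1)/(1-\xi(1))$, and $\Pi$ averages over old and new customers.

We write $\PP$ and $\E$ for the real queue. We write $\hP$, $\hE$, and $\widehat\Var$ for the QPLEX process, in which the labels are redrawn from $Q_t(\cdot\,|\,Z_t)$ at the start of each period. The QDP maximizes the expected reward under $\hP$.

\subsection{Representation in Terms of Ages}

Give a customer age $1$ when it starts service. Let $\bG_j=\sum_{\ell\ge j}g(\ell)$. For ages $j$ with $\bG_j>0$, define the hazard rate $h_j=g(j)/\bG_j$ and the residual pmf $g_j(\ell)=g(j+\ell-1)/\bG_j$. By induction, the label pmf of $Q_t$ at count $z\ge1$ is a mixture $\sum_{j\le t}w_{t,z}(j)g_j$, where
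\begin{equation}\label{eq:ages}
X_{t+1}\,w_{t+1,Z_{t+1}}=\hE\bigl[N_{t+1}e_1+(X_t-D_t)\,w^+_{t,Z_t}\,\big|\,Z_{t+1}\bigr].
\end{equation}
Here $e_1$ is the point mass at age $1$, and $w^+$ is the pmf with $w^+(j+1)$ proportional to $(1-h_j)w(j)$. The completion probability is $\sum_j w_{t,z}(j)h_j$. Hence, in both models, the law of the counts, prices, and service starts up to time $T$ depends on $g$ only through $h_1,\ldots,h_{T-1}$.

\section{Error Bounds}\label{sec:bounds}

\subsection{A Bound for All Policies}

Let $\Lambda_t=\sum_{s=1}^t\hE N_s$ be the expected number of service starts by time $t$. For every policy,
\[
\Lambda_t\le\overline\Lambda_t:=\min\Bigl(nt,\ \sum_{s<t}\max_a\lambda^{(s)}_a\Bigr),
\]
and the same bound holds in the real queue. If $g$ is replaced by another pmf $\gamma$, then the chain rule and Pinsker's inequality show that $P_t$ changes in total variation by at most
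\begin{equation}\label{eq:pinsker}
\sqrt{\tfrac12\,\overline\Lambda_t\,\KL{g}{\gamma}}.
\end{equation}
QPLEX satisfies a bound of this form without the square root.

\begin{theorem}[Uniform Error Bound]\label{thm:uniform}
For every policy, every time $t$, and every geometric pmf $\gamma$ with $\KL{g}{\gamma}<\infty$,
\[
\TV(P_t,Q_t)\le 2\,\Lambda_t\,\KL{g}{\gamma}.
\]
\end{theorem}

QPLEX makes no use of $\gamma$, so one may take the best choice, which has the same mean as $g$. Since the bound covers all policies, it covers the one chosen by the optimizer.

\begin{corollary}\label{cor:guarantee}
Let $\epsilon=2\overline\Lambda_T\KL{g}{\gamma}$ with $\gamma$ as above. Suppose that the expected reward at time $t$, given the configuration and the price, lies in an interval of length $r_t$. Let $\theta^*$ maximize the QDP reward subject to $\hP(Z_t>\hat z)\le\alpha$ for all $t\le T$. Then $\theta^*$ satisfies $\PP(Z_t>\hat z)\le\alpha+\epsilon$ for all $t\le T$. Its real reward is at least that of any policy with real violation probabilities at most $\alpha-\epsilon$, less $2\epsilon\sum_{t\le T} r_t$.
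\end{corollary}

Indeed, every such competitor is feasible in the QDP, and the two models assign each policy rewards that differ by at most $\epsilon\sum_t r_t$.

\subsection{A Bound for Any Number of Servers}

The bound in Theorem~\ref{thm:uniform} grows with the size of the system. The next theorem identifies what is needed for the error itself to grow. Define
\[
\kappa_s=\frac{\widehat\Var(N_s)}{\hE N_s},\qquad
\Delta_t=1-\min_{j,j'\le t}\BC(g_j,g_{j'})^2,
\]
with $\kappa_s=0$ if $\hE N_s=0$. The \emph{dispersion} $\kappa_s$ equals $1$ for a Poisson number of service starts and never exceeds $n$. It is a by-product of the forward scheme, so it can be monitored during optimization. The quantity $\Delta_t$ measures how much a customer's age reveals about its remaining service duration.

\begin{theorem}[Dispersion Bound]\label{thm:dispersion}
For every policy and every time $t$,
\[
\TV(P_t,Q_t)\le\Delta_t\sum_{s=1}^t(6+2\kappa_s).
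\]
\end{theorem}

Call a policy \emph{$L$-regular} if, whenever $\theta^{(t)}_z(a)>0$ and $\theta^{(t)}_{z'}(a')>0$,
\[
n/L\le\lambda^{(t)}_a\le Ln\qquad\text{and}\qquad
|\lambda^{(t)}_a-\lambda^{(t)}_{a'}|\le L\,(|z-z'|+\sqrt n).
\]

\begin{proposition}\label{prop:regular}
Suppose that $h_j\ge\eta>0$ for all ages $j<T$. For $L$-regular policies, $\max_{s\le T}\kappa_s$ is bounded by a constant that depends only on $T$, $L$, and $\eta$.
\end{proposition}

For regular policies, the QPLEX error is therefore $O(\Delta_T)$ uniformly in $n$ and $b$. No memoryless model has this property. Already under a light constant load without feedback, unless $h_1=\cdots=h_{T-1}$, it misplaces the mean of some $Z_t$ by order $n$, and its error tends to one.

\subsection{Sharpness}

Let $\mathrm{err}$ be the largest total variation distance, over $t\le T$, between the laws of $Z_t$ under $\PP$ and $\hP$. Define $\mathrm{err}_\gamma$ in the same way, with the queue with service pmf $\gamma$ in place of the QPLEX model. The suprema below range over policies and arrival rates, with at least two prices available.

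\begin{theorem}\label{thm:sharp}
Fix $T\ge3$ and $0<\eta<\frac12$. Suppose that $h_1,\ldots,h_{T-1}\in[\eta,1-\eta]$, and let $\delta=\max_{i,j<T}|h_i-h_j|$. For all $b\ge0$, $n\ge2$, and $\kappa\ge2$,
\begin{align*}
\inf_{\gamma\ \mathrm{geometric}}\ \sup_{\theta,\lambda}\ \mathrm{err}_\gamma&\asymp\min(1,\sqrt n\,\delta),\\
\sup_{\theta,\lambda}\ \mathrm{err}&\asymp\min(1,n\delta^2),\\
\sup_{n,\theta,\lambda:\ \max_{s\le T}\kappa_s\le\kappa}\ \mathrm{err}&\asymp\min(1,\kappa\delta^2),
\end{align*}
with constants that depend only on $T$ and $\eta$.
\end{theorem}

We make no claim that the dependence of our bounds on $T$ is optimal. The gain over the memoryless model is specific to distributions at a single time. In the example that proves the lower bounds, QPLEX errs by order $\min(1,\sqrt n\,\delta)$ on the joint law of the first price and a later count. Additive rewards and per-period chance constraints, which are the criteria used in \cite{qdp}, depend only on the single-time distributions.

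\section{Phase-Augmented QPLEX}\label{sec:phases}

The bounds of Section~\ref{sec:bounds} are informative only when $g$ is close to geometric over the horizon. In particular, they do not explain the accuracy observed in \cite{qdp} for uniform service distributions. This section shows how to obtain guarantees for general $g$ by enlarging the counter.

\subsection{Definition}

Let $\gamma$ be a discrete phase-type pmf with $k$ phases, initial vector $\beta$, and substochastic transition matrix $R$. Let $\gamma_i$ be the pmf of the absorption time from phase $i$, so that
\[
\gamma=\sum_i\beta_i\gamma_i,\qquad\gamma_i(\ell+1)=\sum_{i'}R_{ii'}\gamma_{i'}(\ell)\quad(\ell\ge1).
\]
Assume that $\gamma(\ell)>0$ whenever $g(\ell)>0$. We attach a fictitious phase to each customer in service in the real queue, independently across customers, by two rules:
\begin{itemize}
\item A customer who starts with label $\ell$ receives phase $i$ with probability $\beta_i\gamma_i(\ell)/\gamma(\ell)$.
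\item A customer in phase $i$ whose label decreases from $\ell+1$ to $\ell$ moves to phase $i'$ with probability $R_{ii'}\gamma_{i'}(\ell)/\gamma_i(\ell+1)$.
\end{itemize}
The phases do not affect the queue, whose service pmf is still $g$.

Configurations now record phase--label pairs. The \emph{counter} is $C=(Z,x_1,\ldots,x_k)$, where $x_i$ is the number of customers in phase $i$. The map $\Pi$ keeps the law of $C$. Given $C$, it makes all labels independent, and each label in phase $i$ receives the conditional pmf of a uniformly chosen label in that phase. We call the resulting scheme \eqref{eq:qplex} \emph{$\gamma$-augmented QPLEX}. For $k=1$ it is ordinary QPLEX.

The counters are the states of the usual Markov chain for the queue with service pmf $\gamma$, and the scheme stores $k$ label pmfs for each. Given the counter, the numbers of moves out of each phase are multinomial. For fixed $k$ and $g$ supported on $\{1,\ldots,\ell_{\max}\}$, one step thus takes a number of operations polynomial in $n$, $b$, $\ell_{\max}$, and the number of prices.

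\subsection{Performance Guarantee}

By the two rules, the probability of a complete sequence of phases is its probability under $(\beta,R)$ multiplied by $g/\gamma$ evaluated at its length. A customer of age $j$ in phase $i$ therefore has label pmf
\begin{equation}\label{eq:gij}
g_{i,j}(\ell)\ \propto\ \gamma_i(\ell)\,\frac{g(j+\ell-1)}{\gamma(j+\ell-1)},
\end{equation}
whatever its earlier phases were. In this setting, let $\Delta_t=1-\min\BC(g_{i,j},g_{i,j'})^2$, where the minimum ranges over attainable pairs $(i,j)$ and $(i,j')$ with $j,j'\le t$. The quantities $\Lambda_t$ and $\kappa_s$ now refer to the augmented scheme.

\begin{theorem}\label{thm:phases}
For every policy and every time $t$, $\gamma$-augmented QPLEX satisfies
\begin{enumerate}
\item[(a)] $\TV(P_t,Q_t)\le2\Lambda_t\KL{g}{\gamma}$, provided that $\KL{g}{\gamma}<\infty$;
\item[(b)] $\TV(P_t,Q_t)\le\Delta_t\sum_{s=1}^t(6k^2+2\kappa_s)$.
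\end{enumerate}
\end{theorem}

Corollary~\ref{cor:guarantee} carries over, and so does Proposition~\ref{prop:regular}, with a constant that also depends on $k$.

The divergence in (a) is the one minimized by maximum likelihood fitting of phase-type distributions \cite{ano}. To certify an error of $\epsilon$ by \eqref{eq:pinsker}, the phase-type model needs $\KL{g}{\gamma}\le2\epsilon^2/\overline\Lambda_T$. With labels added, $\KL{g}{\gamma}\le\epsilon/(2\overline\Lambda_T)$ suffices. If $g$ has bounded support, then $k=\ell_{\max}$ phases allow $\gamma=g$, and the scheme is exact.

\section{A Chance-Constrained Pricing Example}\label{sec:example}

\subsection{Problem Description}

Theorem~\ref{thm:sharp} shows that some policies make the QPLEX error large. We now show that optimal policies can be among them. We use the price set $\{0.1,0.2,\ldots,1.1\}$ and the linear demand model of \cite[Section~5]{qdp},
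\[
\lambda^{(t)}_a=n\,c_t\,(1.1-a),
\]
where the $c_t>0$ do not depend on $n$. Fix $b\ge1$ and $0<\alpha<1$. There are no waiting or terminal costs. The problem is to maximize the QDP revenue over all policies, subject to
\begin{equation}\label{eq:chance}
\hP(Z_t>n)\le\alpha,\qquad t=1,\ldots,T.
\end{equation}

\subsection{The Optimal Policy in the Real Queue}

\begin{theorem}\label{thm:decoy}
Suppose that $g$ is not geometric. Let $m$ be the first age with $h_m\ne h_1$, and let $T=m+1$. For every $0<\epsilon<1$ there are $c_0,\ldots,c_m>0$ such that every sequence of optimal policies satisfies
\[
\liminf_{n\to\infty}\PP(Z_T>n)\ge1-\epsilon.
\]
The same holds if \eqref{eq:chance} is replaced by any nonnegative penalty that vanishes when \eqref{eq:chance} holds. If $g$ is uniform on $\{11,\ldots,20\}$, then one may take constant demand $c_t=c$ with $1/5.95<c<1/(5.95-0.01\epsilon)$.
\end{theorem}

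QPLEX is exact for geometric service. Geometric distributions are thus the only ones for which QDP-optimal policies meet their chance constraints in all instances.

The last case in the theorem uses the service distribution of the chance-constrained experiment in \cite{qdp}, and it shows the mechanism well. The revenue-maximizing price $0.6$ slightly overloads the servers at time $12$. With probability $\epsilon$, a decoy policy instead charges $0.5$ at time $0$ and $0.7$ at time $10$. The two histories give asymptotically the same distribution of $Z_{11}$, but the second has $0.01cn$ more expected departures in the next period. QPLEX assigns $0.01\epsilon cn$ extra departures to both, which hides the overload at almost no cost in revenue. The decoy policy has $\kappa_1$ of order $n$, so its dispersion gives it away.

The theorem is a worst-case statement about large systems. It uses a narrow range of loads, and it concerns the optimum over randomized policies, before the rounding to pure policies that is applied in \cite{qdp}. It does not conflict with the results reported there for $n=20$.

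\appendix

\section{Proofs}

\subsection{Proof of Theorems~\ref{thm:uniform} and~\ref{thm:phases}(a)}\label{app:uniform}

Theorem~\ref{thm:uniform} is the case $k=1$ of Theorem~\ref{thm:phases}(a). The following lemma is the reason that no square root appears.

\begin{lemma}\label{lem:mixture}
Let $W$ take finitely many values. Given $W$, let $U_1,\ldots,U_r$ be independent with pmfs $\nu_{W,1},\ldots,\nu_{W,r}$, and put $\nu_i=\E\nu_{W,i}$. Then
\[
\TV\Bigl(\mathrm{law}(U_1,\ldots,U_r),\ \bigotimes_i\nu_i\Bigr)\le2\sum_i\E\,\KL{\nu_{W,i}}{\nu_i}.
\]
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ denote integration with respect to $\bigotimes_i\nu_i$, and write $y_-=\max(-y,0)$. Put
\[
f_i=\sqrt{\nu_{W,i}(u_i)/\nu_i(u_i)},\qquad\Phi=\prod_if_i,\qquad V=\Phi^2-1-\sum_i(f_i^2-1).
\]
The joint law has density $\E\Phi^2$, and $\E f_i^2=1$ at every point. The distance in question therefore equals $\langle(\E V)_-\rangle\le\E\langle V_-\rangle$.

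Now fix $W$. Let $m_i=\langle f_i\rangle=\BC(\nu_{W,i},\nu_i)$ and $d=\sum_i(1-m_i)$. With $B=\Phi-1-\sum_i(f_i-1)$, we have
\[
V=2B+(\Phi-1)^2-\sum_i(f_i-1)^2.
\]
Since $\langle f_i^2\rangle=1$, the last sum has integral $2d$. Also $\langle B\rangle=\prod_im_i-1+d\ge0$. Hence
\[
\langle V_-\rangle\le2\langle(B-\langle B\rangle)_-\rangle+2d=\langle|B-\langle B\rangle|\rangle+2d.
\]
The variables $f_i-m_i$ are independent and centered, with variances $v_i=1-m_i^2\le2(1-m_i)$. Expanding $\Phi$ in their products gives
\[
\langle(B-\langle B\rangle)^2\rangle=\sum_iv_i\Bigl(1-\prod_{j\ne i}m_j\Bigr)^2+\sum_{|J|\ge2}\ \prod_{i\in J}v_i\prod_{i\notin J}(1-v_i).
\]
The first sum is at most $2d\min(1,d)^2\le2d^2$. The second is the probability that at least two of $r$ independent events with probabilities $v_i$ occur, so it is at most $\sum_{i<j}v_iv_j\le2d^2$. Thus $\langle V_-\rangle\le4d$, and \eqref{eq:bckl} completes the proof.
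\end{proof}

\paragraph{One-step errors.}
Markov kernels contract total variation, so
\begin{equation}\label{eq:telescope}
\TV(P_t,Q_t)\le\sum_{s=1}^t\epsilon_s,\qquad\epsilon_s=\TV(Q_{s-1}\TTT_{s-1},Q_s).
\end{equation}
Fix $s$ and run the queue for one period from $Q_{s-1}$. Let $C$ and $C'$ be the old and new counters, with phase counts $x_i$ and $x'_i$. Let $\xi_i$ be the label pmf for phase $i$ under $Q_{s-1}$ at $C$, and let $\xi'_i$ be the one under $Q_s$ at $C'$. Let $K_{ii'}$ be the number of customers that move from phase $i$ to phase $i'$, and let $K_{0i'}$ be the number that start service in phase $i'$. For $0\le i\le k$, let $\nu_{ii'}$ be the pmf of a customer's new label given $C$ and given that it makes this move.

Given $C$, the old customers evolve independently of one another and of the price and arrivals. The new counter depends on the labels only through the departures and moves. Therefore, given $W=(C,C',(K_{ii'}))$, the new labels are independent, and $K_{ii'}$ of those in phase $i'$ have pmf $\nu_{ii'}$. By the definition of $\Pi$,
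\begin{equation}\label{eq:average}
x'_{i'}\,\xi'_{i'}=\hE\Bigl[\sum_{i=0}^kK_{ii'}\nu_{ii'}\,\Big|\,C'\Bigr].
\end{equation}
List the labels within each phase in uniformly random order. Given $C'$, every entry for phase $i'$ has marginal $\xi'_{i'}$. So $\epsilon_s$ is at most the average over $C'$ of the distance between the conditional law of the list and the product of its marginals.

\paragraph{Relative entropy balance.}
Define $\Psi_s=\hE\sum_{i'}x'_{i'}\KL{\xi'_{i'}}{\gamma_{i'}}\ge0$ and $\Psi_0=0$. Apply Lemma~\ref{lem:mixture} given $C'$, with a latent variable consisting of $W$ and the random orders. This gives $\epsilon_s\le2I_s$, where $I_s=\hE\sum_{i,i'}K_{ii'}\KL{\nu_{ii'}}{\xi'_{i'}}$. By \eqref{eq:average},
\begin{equation}\label{eq:compensation}
I_s+\Psi_s=\hE\sum_{i=0}^k\sum_{i'=1}^kK_{ii'}\KL{\nu_{ii'}}{\gamma_{i'}}.
\end{equation}

Consider the channel that takes the label of a customer in phase $i\ge1$ to its move and its new label. If the input has pmf $\gamma_i$, then the output $(i',\ell)$ has probability $R_{ii'}\gamma_{i'}(\ell)$, so the new label has pmf $\gamma_{i'}$ given a move to $i'$. Let $q_{ii'}$ be the probability of this move when the input has pmf $\xi_i$. The data processing inequality and the chain rule give
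\[
\sum_{i'}q_{ii'}\KL{\nu_{ii'}}{\gamma_{i'}}\le\KL{\xi_i}{\gamma_i}.
\]
The same argument for the assignment of initial phases, with probabilities $q_{0i'}$ under $g$, gives $\sum_{i'}q_{0i'}\KL{\nu_{0i'}}{\gamma_{i'}}\le\KL{g}{\gamma}$. We have $\hE[K_{ii'}|C]=x_iq_{ii'}$ for $i\ge1$ and $\hE K_{0i'}=q_{0i'}\hE N_s$. Therefore \eqref{eq:compensation} yields
\[
I_s+\Psi_s\le\Psi_{s-1}+\hE N_s\,\KL{g}{\gamma}.
\]
By induction all terms are finite. Summing over $s$ gives $\sum_{s\le t}I_s\le\Lambda_t\KL{g}{\gamma}$, and the claim follows from \eqref{eq:telescope}.

\subsection{Proof of Theorems~\ref{thm:dispersion} and~\ref{thm:phases}(b)}\label{app:dispersion}

Theorem~\ref{thm:dispersion} is the case $k=1$ of Theorem~\ref{thm:phases}(b), with any geometric $\gamma$ of full support. We keep the notation of Appendix~\ref{app:uniform}, write $\Delta=\Delta_t$, and use two known results.

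\begin{itemize}
\item \cite[Theorem~1.2]{hnw} Let $\nu_1,\ldots,\nu_r$ belong to a family $\mathcal F$ of pmfs. Let $\chi<\infty$ be the supremum of $\E\chi^2(\nu\,\|\,\E\nu)$ over random elements $\nu$ of $\mathcal F$. Let $P$ be the law of a uniformly random permutation of independent draws from $\nu_1,\ldots,\nu_r$, and let $Q=(\frac1r\sum_i\nu_i)^{\otimes r}$. Then $\chi^2(P\,\|\,Q)\le10\sum_{l=2}^r\chi^l$.
\item \cite[Eq.~(2)]{op} If $\BC(\nu_j,\nu_{j'})^2\ge1-\Delta$ for all $j,j'$, then for all pmfs $w$ and $w'$,
\begin{equation}\label{eq:sdpi}
\KL{\textstyle\sum_jw(j)\nu_j}{\sum_jw'(j)\nu_j}\le\Delta\,\KL{w}{w'}.
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:permutation}
In the first result above, suppose that $\mathcal F$ has at most $k+1$ elements and that $\BC^2\ge1-\Delta$ for every pair of them. Then $\TV(P,Q)\le3k\Delta$.
\end{lemma}

\begin{proof}
Let $\bar\nu=\sum_aw_a\nu_a$ be a mixture of $k'\le k+1$ elements of $\mathcal F$ with positive weights. The Cauchy--Schwarz inequality gives $\sum\nu_a\nu_{a'}/\bar\nu\ge\BC(\nu_a,\nu_{a'})^2\ge1-\Delta$. Hence
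\[
1=\sum_{a'}w_{a'}\sum\frac{\nu_a\nu_{a'}}{\bar\nu}\ge w_a\sum\frac{\nu_a^2}{\bar\nu}+(1-w_a)(1-\Delta).
\]
Summing over $a$ gives $\sum_aw_a\chi^2(\nu_a\,\|\,\bar\nu)\le(k'-1)\Delta$, so $\chi\le k\Delta$. If $\chi\le\frac12$, then $\TV(P,Q)\le\frac12\chi^2(P\,\|\,Q)^{1/2}\le\sqrt5\,\chi$. Otherwise $\TV(P,Q)\le1\le2\chi$.
\end{proof}

\paragraph{Age profiles.}
By \eqref{eq:gij}, a customer of age $j$ in phase $i$ moves to phase $i'$ with some probability $p_j(i,i')$, and it then has label pmf $g_{i',j+1}$. We define nonnegative functions $M_s(i,j)$ of the counter at time $s$, for $j\le s$, such that $x'_i\xi'_i=\sum_jM_s(i,j)g_{i,j}$. Given $M_{s-1}$, put
\[
\overline K_{ii'}=\hE[K_{ii'}|C]=\sum_jM_{s-1}(i,j)p_j(i,i')\qquad(i\ge1)
\]
and, reading $0/0$ as $1$,
\begin{equation}\label{eq:Mrec}
\begin{gathered}
\widetilde M_s(i',1)=K_{0i'},\qquad
\widetilde M_s(i',j+1)=\sum_{i=1}^k\frac{K_{ii'}}{\overline K_{ii'}}\,M_{s-1}(i,j)\,p_j(i,i'),\\
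M_s=\hE[\widetilde M_s\,|\,C'].
\end{gathered}
\end{equation}
Then $\sum_j\widetilde M_s(i',j)g_{i',j}=\sum_{i=0}^kK_{ii'}\nu_{ii'}$, and we write this measure as $x'_{i'}\tilde\xi_{i'}$. By \eqref{eq:average}, $M_s$ has the required property.

\paragraph{One-step errors.}
For each $i'$, the $k+1$ pmfs $\nu_{ii'}$ are mixtures of the $g_{i',j}$ with $j\le s\le t$. Since $\BC$ is jointly concave, Lemma~\ref{lem:permutation} applies to them. Given $W$, we may thus replace the list in each phase $i'$ by i.i.d.\ draws from $\tilde\xi_{i'}$, at a total cost of at most $3k^2\Delta$. This leaves the marginals unchanged. Lemma~\ref{lem:mixture} with latent variable $W$, followed by \eqref{eq:sdpi}, now gives
\begin{equation}\label{eq:stepdisp}
\epsilon_s\le3k^2\Delta+2\,\hE\sum_{i'}x'_{i'}\KL{\tilde\xi_{i'}}{\xi'_{i'}}\le3k^2\Delta+2\Delta J_s,
\end{equation}
where $J_s=\hE\sum_{i,j}\widetilde M_s(i,j)\log(\widetilde M_s(i,j)/M_s(i,j))$.

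\paragraph{A second entropy balance.}
For a bounded random variable $U\ge0$, let $\Ent(U)=\hE[U\log U]-\hE U\log\hE U$. This functional is nonnegative, positively homogeneous, and convex, and hence subadditive. The inequality $\log y\le y-1$ gives $\Ent(U)\le\widehat\Var(U)/\hE U$. If $V\ge0$ and $\hE[V|U]=1$, then
\begin{equation}\label{eq:entproduct}
\Ent(UV)=\Ent(U)+\hE[UV\log V].
\end{equation}
Put $\Omega_s=\sum_{i,j}\Ent(M_s(i,j))$, so that $\Omega_0=0$. Since $M_s=\hE[\widetilde M_s|C']$,
\[
J_s+\Omega_s=\sum_{i,j}\Ent(\widetilde M_s(i,j)).
\]
By \eqref{eq:Mrec}, subadditivity, \eqref{eq:entproduct}, and $\sum_{i'}p_j(i,i')\le1$, the terms with $j\ge2$ sum to at most
\[
\Omega_{s-1}+\sum_{i,i'=1}^k\hE\bigl[K_{ii'}\log(K_{ii'}/\overline K_{ii'})\bigr]\le\Omega_{s-1}+k^2.
\]
The last step uses that $K_{ii'}$ is binomial given $C$, so its conditional variance is at most its conditional mean. Similarly, $K_{0i'}$ is $\bin(N_s,q_{0i'})$ given $N_s$, so the terms with $j=1$ sum to at most $\Ent(N_s)+\sum_{i'}(1-q_{0i'})\le\kappa_s+k-1$. Summing over $s$, we obtain
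\[
\sum_{s\le t}J_s\le\sum_{s\le t}(\kappa_s+k^2+k-1).
\]
The claim follows from \eqref{eq:telescope} and \eqref{eq:stepdisp}, since $5k^2+2k-2\le6k^2$.

\subsection{Proof of Proposition~\ref{prop:regular}}

We treat general $k$, in the notation of Appendix~\ref{app:dispersion}. Constants depend only on $T$, $L$, and $k$. We first show by induction that $Z_s$, $N_s$, and the $M_s(i,j)$ have variance $O(n)$.

Given $C$, the variable $D_{s-1}$ has variance at most $n$, and its mean is linear in $M_{s-1}$ with coefficients in $[0,1]$. So $\widehat\Var(D_{s-1})=O(n)$. Comparing two independent copies shows that the arrival rate has variance at most $L^2(2\widehat\Var(Z_{s-1})+n)$. Its mean is at most $Ln$, so $\widehat\Var(Y_{s-1})=O(n)$. The variables $Z_s$ and $N_s$ are Lipschitz functions of $(Z_{s-1},D_{s-1},Y_{s-1})$ with absolute constants. They therefore have variance $O(n)$, and so do the $K_{0i'}$. Finally, $\widetilde M_s(i',j+1)$ differs from $\sum_iM_{s-1}(i,j)p_j(i,i')$ by at most $\sum_i|K_{ii'}-\overline K_{ii'}|$, which has second moment $O(n)$. Taking conditional expectations does not increase variances, and the induction is complete.

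It remains to bound $\hE N_s$ from below. Let $F=n-X_{s-1}+D_{s-1}\in[0,n]$. Taking expectations in \eqref{eq:Mrec} shows that $\hE M_s(i,j)$ equals $\hE N_{s-j+1}$ times the probability that a customer reaches age $j$ and is then in phase $i$. Hence
\[
\hE D_{s-1}=\sum_jh_j\sum_i\hE M_{s-1}(i,j)\ge\eta\,\hE X_{s-1},
\]
and so $\hE F\ge\eta n$. Moreover, $N_s\ge\min(Y_{s-1},F)\ge(F/n)\min(Y_{s-1},n)$. Given $F$ and the price, $Y_{s-1}$ is a sum of $n$ independent Poisson variables with mean at least $1/L$, and $\min(Y_{s-1},n)$ is at least the number of nonzero summands. Thus $\hE N_s\ge\eta(1-e^{-1/L})n$, which proves the claim.

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Upper bounds.}
By the observation following \eqref{eq:ages}, we may set $h_j=h_1$ for $j\ge T$. Then $g_1=g$, and $g_T$ is geometric. Two Bernoulli laws with parameters in $[\eta,1-\eta]$ that differ by at most $\delta$ have relative entropy at most $\delta^2/(\eta(1-\eta))$. The chain rule therefore gives, for all $j$ and $j'$,
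\[
\KL{g_j}{g_{j'}}\le\sum_{l\ge0}(1-\eta)^l\frac{\delta^2}{\eta(1-\eta)}\le\frac{2\delta^2}{\eta^2}.
\]
The three upper bounds follow from \eqref{eq:pinsker}, Theorem~\ref{thm:uniform}, and Theorem~\ref{thm:dispersion} with \eqref{eq:bckl}.

\paragraph{Lower bounds.}
We need two elementary estimates.

\begin{lemma}\label{lem:binomial}
Let $n\ge2$ and $y=\min(\sqrt n\,|d|,\frac12)$. Whenever the parameters involved lie in $[0,1]$,
\begin{align*}
\TV\bigl(\bin(n,v+d),\ \bin(n,v)\bigr)&\ge y/16,\\
\TV\bigl(\tfrac12\bin(n,v+d)+\tfrac12\bin(n,v-d),\ \bin(n,v)\bigr)&\ge y^2/20.
\end{align*}
\end{lemma}

\begin{proof}
Assume that $d\ne0$. Choose $\zeta$ on the complex unit circle with $|\zeta-1|=y/(n|d|)\le n^{-1/2}$, and let $\varphi=1+v(\zeta-1)$. Then $|\varphi|^2=1-v(1-v)|\zeta-1|^2\ge1-1/(4n)$, so $1\ge|\varphi|\ge|\varphi|^n\ge\frac12$. Hence $x=d(\zeta-1)/\varphi$ satisfies $y\le n|x|\le1$. The generating function of $\bin(n,v\pm d)$ at $\zeta$ is $\varphi^n(1\pm x)^n$. The binomial theorem gives
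\begin{align*}
|(1+x)^n-1|&\ge(3-e)\,n|x|\ge y/4,\\
\bigl|\tfrac12(1+x)^n+\tfrac12(1-x)^n-1\bigr|&\ge\bigl(\tfrac14-(\cosh1-\tfrac32)\bigr)(n|x|)^2\ge y^2/5.
\end{align*}
On the unit circle, two generating functions differ by at most twice the total variation distance.
\end{proof}

Define the renewal sequence by $u_0=1$ and $u_j=\sum_{i=1}^ju_{j-i}g(i)$. Since $\sum_{i=1}^ju_{j-i}\bG_i=1$ and $u_1=h_1$,
\[
u_j-u_1=\sum_{i=1}^ju_{j-i}\bG_i\,(h_i-h_1).
\]
For $j<T$, this triangular system has coefficients in $[0,1]$ and diagonal entries $\bG_j\ge\eta^T$. Hence there is a $j\in\{2,\ldots,T-1\}$ with $|u_j-u_1|\asymp\delta$.

Use two prices, called \emph{open} and \emph{closed}, with arrival rates $\lambda$ and $0$. At time $0$, open with probability $\omega$. At times $1,\ldots,j-2$, open if and only if the system is nonempty. Open at time $j-1$, and close from time $j$ on. The definition of $\Pi$ and the subadditivity of total variation over products give
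\begin{equation}\label{eq:continuity}
\TV(\Pi P,\Pi P')\le(2n+1)\,\TV(P,P').
\end{equation}
We may therefore pass to the limit $\lambda\to\infty$, in which each open period fills the system. In this limit $Z_j=n+b$ and $Z_{j+1}=n+b-D_j$.

If the real queue opens at time $0$, then its servers act as independent renewal processes and $D_j$ is $\bin(n,u_j)$. Otherwise all servers start at time $j$, and $D_j$ is $\bin(n,u_1)$. In QPLEX, the label pmf on the first branch evolves by $\xi\mapsto\xi(\cdot+1)+\xi(1)g$, as it does for a single server. The two branches first share a count at time $j$, where their label pmfs are averaged. So under QPLEX, $D_j$ is $\bin(n,\omega u_j+(1-\omega)u_1)$, independently of the branch.

With $\omega=\frac12$, Lemma~\ref{lem:binomial} gives the second lower bound of the theorem. Taking $n=\lfloor\kappa\rfloor$ gives the third, since $\kappa_s\le n$. With geometric service of parameter $p$, the variable $D_j$ is $\bin(n,p)$. One of $u_1$ and $u_j$ is at distance at least $|u_j-u_1|/2$ from $p$, so $\omega=0$ or $\omega=1$ gives the first lower bound.

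\subsection{Proof of Theorem~\ref{thm:decoy}}

The constant price $1.1$ satisfies \eqref{eq:chance}, so optimal policies exist by compactness and \eqref{eq:continuity}. Since $g$ is not geometric, $h_1<1$, the age $m\ge2$ exists, and $\bG_m=(1-h_1)^{m-1}>0$.

\paragraph{The instance.}
Under a fixed price sequence $a=(a_0,\ldots,a_m)$, the count in the corresponding infinite-server queue at time $t$ is Poisson with mean $ny_t(a)$, where
\[
y_t(a)=\sum_{s<t}c_s(1.1-a_s)\bG_{t-s}.
\]
Write $y_t$ for this load under the constant price $0.6$. Choose $c_0,\ldots,c_{m-1}>0$ such that
\begin{equation}\label{eq:slack}
c_{m-1}=c_0\bG_m,\qquad y_t+0.1c_0\bG_t<1\quad(1\le t\le m).
\end{equation}
Put $\rho=0.1c_{m-1}|h_m-h_1|$. Given $0<\omega<1$, choose $c_m$ such that
\begin{equation}\label{eq:window}
1<y_{m+1}<1+\omega\rho.
\end{equation}
Since $y_{m+1}\le y_m+0.5c_m$, we have $c_m\ge2(1-y_m)>0$ for every $\omega$. We can therefore choose $\omega$ so that $\omega c_0\le\epsilon c_{\min}$, where $c_{\min}=\min_tc_t$.

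If $g$ is uniform on $\{11,\ldots,20\}$ and $c_t=c$, then $m=11$, $\bG_m=1$, $\rho=0.01c$, $y_{11}=5.5c$, and $y_{12}=5.95c$. All requirements then hold with $\omega=\epsilon$ in the stated range of $c$.

\paragraph{QPLEX is exact up to time $m$.}
Consider any policy. In periods $t<m$, all customers in service have hazard rate $h_1$. In both models, $D_t$ is thus $\bin(X_t,h_1)$ given the history of counts, prices, and departures. So $(Z_t,A_t)_{t\le m}$ has the same law under $\PP$ and $\hP$.

Let $H_t(j)$ be the number of customers of age $j$ in the real queue. For $t<m$, the pair $(D_t,Z_{t+1})$ is independent of $H_t$ given $Z_t$, and the departing customers form a uniformly chosen subset of size $D_t$. Hence $\E[H_t|Z_t]$ obeys the recursion \eqref{eq:ages}, and
\begin{equation}\label{eq:exactages}
X_m\,w_{m,Z_m}=\E[H_m\,|\,Z_m].
\end{equation}

\paragraph{The decoy policy is feasible in the QDP.}
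Let $\sigma$ be the sign of $h_m-h_1$. The decoy sequence $a^*$ has $a^*_0=0.6-0.1\sigma$, $a^*_{m-1}=0.6+0.1\sigma$, and all other prices equal to $0.6$. By \eqref{eq:slack},
\[
y_t(a^*)=y_t+0.1\sigma c_0\bG_t\quad(1\le t<m),\qquad y_m(a^*)=y_m,\qquad y_{m+1}(a^*)=y_{m+1}-\rho.
\]
The decoy policy charges $a_0^*$ at time $0$ with probability $\omega$. It charges $a^*_{m-1}$ at time $m-1$ if $Z_{m-1}/n$ is closer to $y_{m-1}(a^*)$ than to $y_{m-1}$. In all other cases it charges $0.6$.

The loads of both price sequences are below $1$ up to time $m$, and they differ at time $m-1$. Given $A_0$, the real queue therefore agrees up to time $m$, with probability tending to one, with the infinite-server queue under the corresponding sequence. In particular, both conditional laws of $Z_m$ are within $o(1)$ in total variation of the Poisson law with mean $ny_m$. It follows that $\PP(A_0=a_0^*\,|\,Z_m)\to\omega$ in probability. By the law of large numbers,
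\[
\frac1n\sum_j(1-h_j)H_m(j)-\bigl(y_{m+1}-0.5c_m-\rho\,1(A_0=a_0^*)\bigr)\to0
\]
in probability, and hence in $L^1$ by boundedness.

Condition on $Z_m$ and use \eqref{eq:exactages}. Under QPLEX, the conditional mean of $(X_m-D_m)/n$ tends in probability to $y_{m+1}-0.5c_m-\omega\rho$. Binomial and Poisson concentration then give
\[
(Z_m-D_m+Y_m)/n\to y_{m+1}-\omega\rho<1\qquad\text{in $\hP$-probability}.
\]
Thus $\hP(Z_t>n)\to0$ for all $t\le T$, so \eqref{eq:chance} holds for large $n$. By the Cauchy--Schwarz inequality, the expected number of lost customers under $\hP$ is $o(n)$.

The function $a(1.1-a)$ equals $0.3$ at the prices $0.5$ and $0.6$, equals $0.28$ at $0.7$, and is at most $0.28$ at all remaining prices. Since $c_{m-1}\le c_0$, the QDP revenue of the decoy policy is at least
\begin{equation}\label{eq:decoyrevenue}
n\Bigl(0.3\sum_tc_t-0.02\,\omega c_0\Bigr)-o(n).
\end{equation}

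\paragraph{Optimal policies overload the real queue.}
Let $E$ be the event that $A_t\in\{0.5,0.6\}$ for all $t\le m$. The QDP revenue of any policy is at most
\[
n\sum_tc_t\,\hE[A_t(1.1-A_t)]\le n\Bigl(0.3\sum_tc_t-0.02\,c_{\min}\,\hP(E^c)\Bigr).
\]
In both the constrained and the penalized problem, an optimal policy has QDP revenue at least \eqref{eq:decoyrevenue}. Since the prices have the same law in the two models,
\[
\PP(E^c)=\hP(E^c)\le\omega c_0/c_{\min}+o(1)\le\epsilon+o(1).
\]

It remains to show that $\PP(E,\,Z_T\le n)\to0$. We couple the real queue with a second queue, with counts $Z'_t$, that uses the same $A_0$ and the price $0.6$ afterwards. The two queues share $Y_0$ and the service durations of the customers who start at time $1$. Let $F_t$ of these customers be in service at time $t$. All other customers have hazard rate $h_1$ through period $m$. We generate their departures in period $t$ as the number of successes among the first $\min(Z_t,n)-F_t$, respectively $\min(Z'_t,n)-F_t$, terms of a common Bernoulli sequence. We generate the arrivals in each period from a common unit-rate Poisson process.

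In this construction, the next count is nondecreasing in the current count and in the arrival rate. Hence $Z_T\ge Z'_T$ on $E$. If $A_0\in\{0.5,0.6\}$, then the load of the second queue is below $1$ up to time $m$ by \eqref{eq:slack}, and it exceeds $1$ at time $T$ by \eqref{eq:window}. Since $b\ge1$, the law of large numbers gives $\PP(E,\,Z'_T\le n)\to0$, uniformly over policies. Therefore $\PP(Z_T>n)\ge1-\epsilon-o(1)$, as claimed.

\end{document}
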